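# Predictive Heterogeneity: Exact Values and the Separation from Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive heterogeneity, proposed by Liu, Wu, Li and Cui (2023), is the largest gain in usable information obtained by dividing a data distribution into environments. It is meant to respond to differences between prediction mechanisms and to ignore noise. We solve the non-convex problem that defines it, and we determine how far these two aims are compatible.

For classification with $c$ labels, the measure has an explicit convex formula, valid for every distribution and every predictive family that contains the linear models. It is attained with $2c^2$ environments, $K$ environments come within $O(c/K)$, and both orders are optimal. With continuous covariates, in classification and in regression, the value is the misspecification of the model plus the whole Bayes risk. We also evaluate the Shannon version within two bits for every $K$.

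We then consider all ways of restricting the environments in advance. In classification, a restriction with $K$ environments that reports at most $\varepsilon$ on fair coin flips reports at most the misspecification plus $48K\sqrt\varepsilon$ on every distribution. The square root is optimal. In binary classification and in regression, the largest version of the measure that ignores noise is exactly the misspecification.

## 1 Introduction

Training data are often pooled from sub-populations in which the target depends on the covariates in different ways. A model fitted to the pool may then fail on a minority, or after the proportions change. Invariant learning (Arjovsky et al., 2019) addresses this when the sub-populations are labeled. Such labels are rarely recorded, so many methods try to infer them (Creager et al., 2021).

Liu et al. (2023) gave this program a quantitative target. Their *predictive heterogeneity* is the largest increase in predictive $\mathcal V$-information (Xu et al., 2020) obtained by conditioning on a finite environment variable. They bound it, approximate it in two linear models, and search for a maximizing partition by bi-level gradient descent. They also argue that it is insensitive to independent noise.

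Its Shannon version had appeared in information theory as the *maximal interaction information* (Li and El Gamal, 2018). That work gives bounds, conditions for extreme values and a structural reduction, all for unrestricted predictors and an unrestricted number of environments.

Two questions are basic to this program. What does the measure equal? Can the admissible environments be chosen so that it detects heterogeneity without responding to noise? In this work we answer both.

Theorem 1 gives the exact value in classification, the optimal environments, and the sharp rate in their number. Theorems 3 and 4 treat few environments, regression and capacity-constrained families. With continuous covariates and any family containing the linear models, the outcome is

$$\text{predictive heterogeneity}=\text{misspecification}+\text{Bayes risk}.$$

Theorem 5 characterizes the restrictions, fixed in advance, that remove the response to noise. None of them retains more than the first term, and in classification this remains approximately true when the response to noise is only small. Theorem 6 gives a polynomial-time algorithm for the global optimum.

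## 2 Preliminaries on Predictive $\mathcal V$-Information and Heterogeneity

**Notations.** Logarithms are natural and $[c]=\{1,\dots,c\}$. The pair $(X,Y)$ has law $P$, with $X\in\mathbb R^d$. We consider the two tasks for which Liu et al. implement their measure.

- In *classification*, $Y\in[c]$, a prediction $\alpha$ is a probability vector, and $\ell(\alpha,y)=-\log\alpha(y)$. The *linear models* are the softmax predictors with affine logits.
- In *regression*, $Y\in\mathbb R$, $\mathbb EY^2<\infty$, and $\ell(\alpha,y)=(y-\alpha)^2/2$. This is the unit-variance Gaussian log-loss up to a constant. The *linear models* are the affine functions.

A predictive family $\mathcal V$ is a set of predictors that includes the constant linear models.

**Definition 1 (Predictive $\mathcal V$-information and Misspecification).** For a law $Q$, let $R_0(Q)$, $R_{\mathcal V}(Q)$ and $R_*(Q)$ be the infimum of the expected loss over constants, over $\mathcal V$, and over all measurable predictors. Set

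$$\mathbb I_{\mathcal V}(Q)=R_0(Q)-R_{\mathcal V}(Q),\qquad M_{\mathcal V}(Q)=R_{\mathcal V}(Q)-R_*(Q).$$

We omit the argument when $Q=P$. In classification, $R_0=H(Y)$ and $R_*=H(Y|X)$, so $\mathbb I_{\mathcal V}+M_{\mathcal V}=\mathbb I(X;Y)$.

A *rule* is a finite list of measurable functions $q_e(x,y)\ge0$ with sum one. It generates an environment variable through $\Pr(\mathcal E=e\mid X,Y)=q_e(X,Y)$. Write $\pi_e=\Pr(\mathcal E=e)$, and let $P_e$ be the law of $(X,Y)$ given $\mathcal E=e$.

**Definition 2 (Predictive Heterogeneity; Liu et al., 2023).** For a set $\mathscr E$ of rules that includes the trivial rule,

$$\mathcal H_{\mathcal V}^{\mathscr E}=\sup_{q\in\mathscr E}\ \mathbb I_{\mathcal V}(X\to Y|\mathcal E)-\mathbb I_{\mathcal V},\qquad \mathbb I_{\mathcal V}(X\to Y|\mathcal E)=\sum_e\pi_e\,\mathbb I_{\mathcal V}(P_e).$$

The *interaction heterogeneity* is $\mathcal H^{\mathscr E}=\sup_{q\in\mathscr E}\mathbb I(X;Y|\mathcal E)-\mathbb I(X;Y)$.

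We write $\mathcal C$ for the set of all rules and $\mathscr E_K$ for those with at most $K$ environments. Requiring exactly $K$ gives the same value, since an environment can be split at random. The empirical predictive heterogeneity is the case where $P$ is an empirical law.

## 3 Exact Values

### 3.1 Predictive Heterogeneity in Classification

**Definition 3 (Cover Entropy).** A pair of nonnegative functions $a$ on $\mathbb R^d$ and $b$ on $[c]$ is *admissible* if $\sum_xa(x)+\sum_yb(y)\le1$. In particular, $a$ has countable support. The cover entropy of $P$ is

$$\Phi=\min_{(a,b)\text{ admissible}}\ \mathbb E\log\frac1{a(X)+b(Y)}.$$

Call $w\in\mathbb R^d$ *generic* if $\Pr(w^\top X=w^\top X',\ X\ne X')=0$ for an independent copy $X'$. By Fubini's theorem, almost every $w$ is generic. So is every $w$ for which $w^\top X$ has no atoms.

**Theorem 1 (Exact Value and Sharp Rate).** *Let $P$ be any law on $\mathbb R^d\times[c]$, and let $\mathcal V$ contain the linear models.*

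1. *For every $K\ge2c^2$,*
$$\mathcal H_{\mathcal V}^{\mathscr E_K}=\mathcal H_{\mathcal V}^{\mathcal C}=\Phi-\mathbb I_{\mathcal V}.$$
*For each generic $w$, the supremum is attained by a rule that depends only on $(w^\top x,y)$.*
2. *For every $K\ge2c-1$,*
$$\mathcal H_{\mathcal V}^{\mathcal C}-\mathcal H_{\mathcal V}^{\mathscr E_K}\le\log\frac K{K-2c+2}.$$
3. *Whenever $c\le K\le c^2/256$, there is a law for which this difference is at least $c/(3840K)$.*

The proof is in Appendix A. Taking all predictors gives $\max_{\mathcal E}\mathbb I(X;Y|\mathcal E)=\Phi$. The theorem says that linear models on a single, almost arbitrary projection already reach this limit. Model capacity enters only through the subtracted term $\mathbb I_{\mathcal V}$.

Liu et al. prove that the measure is at most $R_{\mathcal V}$. We can now say when equality holds.

**Corollary 2 (Saturation).** *In the setting of Theorem 1,*

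$$\mathcal H_{\mathcal V}^{\mathcal C}=R_{\mathcal V}=M_{\mathcal V}+H(Y|X)$$

*if and only if $\sum_y\Pr(X=x|Y=y)\le1$ for every $x$. If $w^\top X$ has no atoms, this value is attained by $(c-1)^2+1$ environments that depend only on $(w^\top X,Y)$. For binary labels, two environments suffice.*

Intuitively, the optimal rule cuts the projection into slabs, and each environment matches slabs to labels. The environment is an encryption of the label, with the covariate as the key.

For example, let $Y\in\{0,1\}$, and let $X_1$ be a standard normal feature independent of everything else. Then $\mathcal E=Y\oplus\mathbf 1\{X_1>0\}$ is a global maximizer. It is independent of the label, the other features and any true sub-population variable, taken jointly.

### 3.2 Interaction Heterogeneity with Few Environments

Theorem 1 needs $K$ to be at least of the order of the number of labels. For the Shannon version, one formula covers every $K$.

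**Theorem 3 (Any Number of Environments).** *Let $P$ have finite support and mass function $p$. For every $K\ge1$,*

$$-\log\frac{25}8\ \le\ \mathcal H^{\mathscr E_K}-\mathbb E\log\min\Big\{K,\ \frac1{p(X|Y)},\ \frac1{p(Y|X)}\Big\}\ \le\ \log2+\frac1e .$$

The proof is in Appendix B. Both constants are below two bits, whatever the alphabet sizes. Each data point contributes the smallest of three quantities: the budget $\log K$, the surprise of the covariate given the label, and the surprise of the label given the covariate.

### 3.3 Regression and Constrained Families

**Theorem 4 (Exact Values for General Families).**

1. *In regression, if $X$ has no atoms and $\mathcal V$ contains the linear models, then $\mathcal H_{\mathcal V}^{\mathcal C}=M_{\mathcal V}+R_*$.*
2. *In regression, let $P$ have finite support $\mathcal Z$, and let $\mathcal V$ be closed under adding constants. For $z=(x,y)$ and $z'=(x',y')$, define $\rho\ge0$ by*
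$$\rho(z,z')^2=(y-y')^2-\inf_{f\in\mathcal V}\big(y-y'-f(x)+f(x')\big)^2 .$$
*Then*
$$\mathcal H_{\mathcal V}^{\mathcal C}+\mathbb I_{\mathcal V}=\tfrac12\min\big\{\mathbb Eu^2:\ u(z)+u(z')\ge\rho(z,z')\ \text{ for all }z,z'\in\mathcal Z\big\}.$$
3. *In classification, let $P$ have finite support $\mathcal Z$, and let $\mathcal V$ be any predictive family. Then*
$$\mathcal H_{\mathcal V}^{\mathcal C}+\mathbb I_{\mathcal V}=\min_{u>0}\Big\{\mathbb E\log\frac1u:\ \sum_y\max_{x:(x,y)\in\mathcal Z}u(x,y)f[x](y)\le1\ \text{ for all }f\in\mathcal V\Big\}.$$

The proof is in Appendix C. For the homogeneous model $Y=\beta^\top X+\mathcal N(0,\sigma^2)$ with continuous $X$, part 1 gives exactly $\sigma^2/2$.

Parts 2 and 3 show that the maximal conditional information depends only on what $\mathcal V$ can do on two points, or on $c$ points. In regression, for instance, affine functions with slope of norm at most $L$ give the same $\rho$ as all $L$-Lipschitz functions.

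## 4 Environment Sets That Ignore Noise

The term $R_*$ is unwanted. Definition 2 offers a way to remove it, namely to restrict $\mathscr E$. We now treat every restriction that is chosen without knowledge of $P$.

A *coin-flip law* makes $X$ uniform on two points and, independently, $Y$ uniform on two labels. A *homogeneous linear law* has $Y=\beta^\top X+\epsilon$, with $\epsilon$ independent of $X$. A rule has *rank one* if each $q_e(x,y)$ has the form $u_e(x)v_e(y)$. It is *label-free* if no $q_e$ depends on $y$.

In regression we exclude rules in which some environment is confined to a single covariate value. Continuous rules are never excluded.

**Theorem 5 (Noise or Misspecification).** *Let $\mathcal V$ contain the linear models, and let $\mathscr E$ be a fixed set of rules.*

1. *In classification, suppose that $\mathscr E\subseteq\mathscr E_K$ and that $\mathcal H_{\mathcal V}^{\mathscr E}\le\varepsilon$ on all coin-flip laws. Then for every law,*
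$$\mathcal H_{\mathcal V}^{\mathscr E}\le M_{\mathcal V}+48K\sqrt\varepsilon .$$
*The exponent $1/2$ cannot be increased, even for $K=c=2$.*
2. *In classification, with no bound on $K$, the following are equivalent:*
   - *$\mathcal H_{\mathcal V}^{\mathscr E}=0$ on all coin-flip laws;*
   - *every rule in $\mathscr E$ has rank one;*
   - *$\mathcal H_{\mathcal V}^{\mathscr E}\le M_{\mathcal V}$ for every law.*
3. *In regression, if every rule in $\mathscr E$ is label-free, then $\mathcal H_{\mathcal V}^{\mathscr E}\le M_{\mathcal V}$ for every law. Otherwise $\mathcal H_{\mathcal V}^{\mathscr E}$ is unbounded on homogeneous linear laws.*
4. *For the set of all label-free rules, $\mathcal H_{\mathcal V}^{\mathscr E}=M_{\mathcal V}$ for every law in regression and in binary classification. The same holds for $c$ labels if $X$ has a density and $d\ge c-1$.*

The proof is in Appendix D. In regression and binary classification, there is therefore a largest version of predictive heterogeneity that ignores noise, and it equals

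$$\inf_{f\in\mathcal V}\tfrac12\,\mathbb E\big(\mathbb E[Y|X]-f(X)\big)^2\qquad\text{and}\qquad\inf_{f\in\mathcal V}\mathbb E\,\mathrm{KL}\big(P(\cdot|X)\,\|\,f[X]\big),$$

respectively. Part 1 quantifies the trade-off, uniformly in the dimension and the number of labels. If the measure exceeds the misspecification by $\gamma$ on some distribution, its supremum over coin-flip laws is at least $(\gamma/48K)^2$.

## 5 Algorithm

For a classification data set with empirical mass function $p$, the proof of Theorem 1 gives the following procedure.

1. Maximize the concave function $\sum p(x,y)\log B(x,y)$ over matrices $B\ge p$ with the same support as $p$ and all row and column sums at most one.
2. Sort the rows along a direction that separates them. Merge them into at most $2c-1$ slabs, each of $B$-mass at most one.
3. Write the merged matrix $\bar B$ as a convex combination $\sum_e\lambda_e\mathbf 1_{A_e}$ of matchings $A_e$.
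4. Send a point with slab $i$ and label $y$ to environment $e$ with probability $\lambda_e\mathbf 1_{A_e}(i,y)/\bar B_{iy}$.

**Theorem 6 (Computation).** *Let $P$ be a finitely supported classification law with rational data.*

1. *In time polynomial in the input size and $\log(1/\delta)$, the procedure finds a rule with at most $2c^2$ environments whose value is within $\delta$ of $\mathcal H_{\mathcal V}^{\mathcal C}$. The same rule works for every $\mathcal V$ containing the linear models.*
2. *A rule attaining the lower bound of Theorem 3 can be found in time polynomial in the input size and $K$.*
3. *For some absolute constant $\delta_0>0$, approximating $\mathcal H^{\mathscr E_2}$ within $\delta_0$ is NP-hard, when the number of labels is part of the input.*

The proof is in Appendix E. Finding the optimal environments requires no training of predictors. Part 3 shows that, unless P = NP, some constant gap is unavoidable in any efficiently computable replacement for the formula of Theorem 3.

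## 6 Related Work

The closest work is that of Li and El Gamal (2018). They bound $\mathcal H^{\mathcal C}$ by $\min\{H(X|Y),H(Y|X)\}$ and characterize its vanishing. For independent $X$ and $Y$ with unrestricted $K$, they give a lower bound of the type in Theorem 3. They also observe that an optimal environment can be taken to make $X$ and $Y$ functions of each other.

For finite alphabets, unrestricted predictors and unrestricted $K$, the formula $\Phi$ can also be derived by combining that observation with the entropy duality of Csiszár et al. (1990). The results for restricted predictors, general covariates and bounded $K$ are, to our knowledge, new. The tractability of $\Phi$ contrasts with the NP-hardness of Wyner's common information (Bruno and Vaccaro, 2026).

For finite alphabets, the condition in Corollary 2 is the criterion of Cavounidis et al. (2025) for perfect secrecy with a correlated key. Their construction also uses the Birkhoff–von Neumann theorem. The sorting argument in Theorem 3 adapts the rounding of Shmoys and Tardos (1993). Theorem 4 uses concavification and the reduction to two-point posteriors, which are familiar from Bayesian persuasion (Kamenica and Gentzkow, 2011; Kolotilin et al., 2025).

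Conditioning on a communication transcript, or on a partition into rectangles, is known not to increase mutual information (Ahlswede and Csiszár, 1993; Romashchenko and Zimand, 2019). Theorem 5(1) is a stability theorem for this inequality, with a hypothesis tested only on two-by-two uniform laws. Lin et al. (2022) show that invariant features cannot in general be learned from pooled data. Theorem 5 identifies exactly what the present class of measures can retain.

## 7 Discussion on the Scope of the Results

Our theorems concern global maxima. They do not contradict the useful partitions that Liu et al. find by gradient descent. They show that, for unconstrained linear or larger classifiers, the objective alone does not select those partitions. An explanation must involve the optimizer or its regularization.

Theorem 5 does not cover restrictions that depend on the unknown law. The condition $X\perp\epsilon\mid\mathcal E$, under which Liu et al. obtain the value zero in a homogeneous linear model, is of that kind. Such structural assumptions can identify latent regressions (Kitamura and Laage, 2018).

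We have not determined the value for regression with bounded $K$. Apart from Corollary 2, we have also not determined it for restricted classifiers with $K<2c-1$.

## 8 Conclusion

Predictive heterogeneity can be evaluated exactly. With continuous covariates and a family containing the linear models, it is the sum of the misspecification and the Bayes risk. Restricting the environments in advance can remove the Bayes risk, and what then remains is at most the misspecification.

## Appendix A. Proof of Theorem 1 and Corollary 2

We use two classical facts. A nonnegative matrix with row and column sums at most one is a convex combination of indicators of matchings (Birkhoff–von Neumann). The edges of a bipartite multigraph of maximum degree at most $K$ split into $K$ matchings (König).

Discard labels of probability zero, and write $s=a(X)+b(Y)$. Call a measure on $\mathbb R^d\times[c]$ *substochastic* if it gives mass at most one to each set $\{x\}\times[c]$ and each set $\mathbb R^d\times\{y\}$.

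**Lemma A.1.** *For every law $Q$ and every admissible pair, $\mathbb I_{\mathcal V}(Q)\le\mathbb I_Q(X;Y)\le\mathbb E_Q\log(1/s)$.*

*Proof.* The first inequality is $R_{\mathcal V}\ge R_*$. For the second, Jensen's inequality gives

$$\mathbb I_Q(X;Y)+\mathbb E_Q\log s\le\log\mathbb E_Q\Big[\frac{Q(Y|X)}{Q(Y)}\,s\Big].$$

The expectation on the right equals

$$\sum_xa(x)\sum_yQ(x|y)Q(y|x)+\sum_yb(y)\,\mathbb E_Q[Q(y|X)\mid Y=y],$$

where the sums run over atoms. Every coefficient of $a(x)$ or $b(y)$ is at most one, so the total is at most one. ∎

**Lemma A.2.** *The minimum defining $\Phi$ is attained. An admissible pair is optimal if and only if $s>0$ almost surely and the measure $dB=dP/s$ is substochastic.*

*Proof.* We may restrict $a$ to the countable set of atoms of $X$. The admissible pairs then form a compact set in the product topology. The objective is lower semicontinuous by Fatou's lemma, and it is finite at $(0,1/c)$. So a minimizer exists, and every minimizer has $s>0$ almost surely.

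Let $\chi$ be the indicator of $\{X=x\}$ or of $\{Y=y\}$. Then $(1-t)s+t\chi$ also comes from an admissible pair, so optimality gives

$$\mathbb E\big[t^{-1}\log(1-t+t\chi/s)\big]\le0 .$$

For $t\le1/2$ the integrand is at least $-2\log2$, and it increases to $\chi/s-1$ as $t\downarrow0$. Hence $\mathbb E[\chi/s]\le1$.

Conversely, if $B$ is substochastic, then every admissible $s'$ satisfies $\mathbb E\log(s'/s)\le\log\int s'\,dB\le0$. ∎

**Lemma A.3.** *Let $I_1<\dots<I_r$ be disjoint nonempty intervals, and let $y_1,\dots,y_r$ be distinct labels. If $(w^\top X,Y)$ lies in $\bigcup_jI_j\times\{y_j\}$ almost surely under $Q$, then $R_{\mathcal V}(Q)=0$.*

*Proof.* For $i<r$, choose $\tau_i$ with $I_i\le\tau_i\le I_{i+1}$. Put $h_i(t)=L(t-\tau_i)\pm\Lambda$, with the plus sign exactly when $\tau_i\in I_{i+1}$. With $t=w^\top x$, give $y_j$ the logit $\sum_{i<j}h_i(t)$, and give unused labels the logit $-\Lambda$.

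Let $t\in I_j$ and $L\to\infty$. For $i<j$ we have $h_i(t)\ge-\Lambda$, with limit at least $\Lambda$. For $i\ge j$ we have $h_i(t)\le\Lambda$, with limit at most $-\Lambda$. So the loss is bounded by $c\Lambda+\log c$, and its limit superior is at most $\log(1+ce^{-\Lambda})$. Take expectations, and then let $\Lambda\to\infty$. ∎

**Lemma A.4.** *Let $dB=\beta\,dP$ be substochastic, with $\beta\ge1$, and let $w$ be generic. There is a rule depending only on $(w^\top x,y)$, with at most $2c^2$ environments, such that*

$$\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\ge\mathbb E\log\beta .$$

*For $K\ge2c-1$, there is such a rule with at most $K$ environments whose value is at least $\mathbb E\log\beta-\log\frac K{K-2c+2}$.*

*Proof.* **Slabs.** Let $\mu$ be the image of $B$ under $w^\top x$. Its total mass is at most $c$. By genericity, the law of $X$ on any level set of positive probability is concentrated at one point. So the atoms of $\mu$ have mass at most one.

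For integers $1\le j<\mu(\mathbb R)$, let $t_j=\inf\{t:\mu(-\infty,t]\ge j\}$. These points and the complementary open intervals form $m\le2c-1$ slabs, each of mass at most one.

Let $S$ be the slab of $w^\top X$. Let $p_{iy}$ and $B_{iy}$ be the masses of $\{S=i,Y=y\}$ under $P$ and $B$. The matrix $(B_{iy})$ has row and column sums at most one. Jensen's inequality on each cell gives

$$\mathbb E\log\beta\le\sum_{i,y}p_{iy}\log\frac{B_{iy}}{p_{iy}}.\tag{1}$$

**Environments.** Let $C=\sum_e\lambda_e\mathbf 1_{A_e}$ be a convex combination of slab–label matchings that is positive on the support of $p$. Use the rule $q_e(i,y)=\lambda_e\mathbf 1_{A_e}(i,y)/C_{iy}$, defined arbitrarily where $C_{iy}=0$.

Given $\mathcal E$, the variables $S$ and $Y$ determine each other. By Lemma A.3,

$$\mathbb I_{\mathcal V}(X\to Y|\mathcal E)=H(Y|\mathcal E)=H(S,Y)-\mathbb I(S,Y;\mathcal E).$$

Since $\mathrm{KL}(\pi\|\lambda)\ge0$, we have $\mathbb I(S,Y;\mathcal E)\le\mathbb E\log(q_{\mathcal E}(S,Y)/\lambda_{\mathcal E})=-\mathbb E\log C_{SY}$. Therefore

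$$\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\ge\sum_{i,y}p_{iy}\log\frac{C_{iy}}{p_{iy}}.\tag{2}$$

**Choice of $C$.** By the Birkhoff–von Neumann and Carathéodory theorems, we can take $C=(B_{iy})$ with at most $mc+1\le2c^2$ matchings.

For the second claim, put $N=K-2c+2$. The multigraph with $\lceil NB_{iy}\rceil$ edges between $i$ and $y$ has all degrees less than $N+2c-1=K+1$. It therefore splits into $K$ matchings. Equal weights give $C_{iy}\ge(N/K)B_{iy}$.

In both cases, (1) and (2) finish the proof. ∎

**Proof of Theorem 1, parts 1 and 2.** Fix an optimal pair. Averaging Lemma A.1 over the laws $P_e$ gives $\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\le\Phi$ for every rule. Lemmas A.2 and A.4, with $\beta=1/s$, give the lower bounds. ∎

**Proof of Theorem 1, part 3.** Let $k$ be the largest integer with $k\le c^2/(128K)$ and $c-k$ even. Then $k\ge c^2/(384K)$. Write $c=2n+k$ and $\theta=k/c$.

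Take $c$ covariate values, called rows, and split them into sets $F_1,F_2$ of sizes $n,n+k$. Split the labels into sets $G_1,G_2$ of sizes $n+k,n$. Spread mass $n/c$ uniformly over each of $F_1\times G_1$ and $F_2\times G_2$. Spread mass $\theta$ uniformly over $F_2\times G_1$, and call those cells *special*. Both marginals are uniform, so Lemma A.2 gives $\Phi=\log c$.

Fix a rule with at most $K$ environments. Let $\delta_e=\log c-\mathbb I_{P_e}(X;Y)\ge0$, and let $\sigma_e$ be the special mass under $P_e$. We divide the special mass into three kinds.

*Environments with $\sigma_e>4\theta$.* Apply Lemma A.1 with $a=\mathbf 1_{F_2}/(c+k)$ and $b=\mathbf 1_{G_1}/(c+k)$. It gives $\delta_e\ge\sigma_e\log2-\theta$, and hence $\sigma_e\le5\delta_e$.

*Light cells in the other environments.* Call a cell *light* if $P_e(x,y)<1/(4c)$. We have

$$\delta_e\ge H_{P_e}(Y|X),\qquad \delta_e\ge\log c-H_{P_e}(X)=\frac1c\sum_x(r_x\log r_x-r_x+1),$$

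where $r_x=cP_e(x)$ and every summand is nonnegative.

A light cell in a row with $r_x\ge1/2$ has $P_e(y|x)\le1/2$. Such cells have total mass at most $\delta_e/\log2$. A row with $r_x<1/2$ contributes at least $0.15/c\ge0.3P_e(x)$ to the last expression. Such rows have total mass at most $\delta_e/0.3$. So the light cells have $P_e$-mass at most $5\delta_e$.

*The remaining special cells.* An environment with $\sigma_e\le4\theta$ has at most $16k$ special cells that are not light. Over all environments this gives at most $16kK$ cells. Each has $P$-mass at most $4\theta/c^2$, so their total $P$-mass is at most $\theta/2$.

Adding the three kinds gives

$$\theta=\sum_e\pi_e\sigma_e\le\frac\theta2+5\sum_e\pi_e\delta_e .$$

Thus $\Phi-\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\ge\sum_e\pi_e\delta_e\ge\theta/10\ge c/(3840K)$. ∎

**Proof of Corollary 2.** By Theorem 1, equality means $\Phi=H(Y)$. This says that the pair $a=0$, $b(y)=\Pr(Y=y)$ is optimal, which by Lemma A.2 is the stated condition.

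If $w^\top X$ has no atoms, the condition holds, and $\mu$ in Lemma A.4 is atomless with mass $c$. There are then $c$ slabs of mass one, and the other slabs are null. The matrix $(B_{iy})$ is doubly stochastic. Such matrices form a polytope of dimension $(c-1)^2$, so $(c-1)^2+1$ matchings suffice. ∎

## Appendix B. Proof of Theorem 3

For any rule, the chain rule gives

$$\Delta:=\mathbb I(X;Y|\mathcal E)-\mathbb I(X;Y)=H(\mathcal E|X)+H(\mathcal E|Y)-H(\mathcal E)-H(\mathcal E|X,Y).\tag{3}$$

Let $\psi(x,y)=\min\{K,1/p(x|y),1/p(y|x)\}$.

**Upper bound.** We have $\Delta=\mathbb E\log W$, where $W=\frac{p(e|x,y)p(e)}{p(e|x)p(e|y)}$. Each of

$$W_1=\frac{p(e)}{p(e|x)},\qquad W_2=\frac{p(e)}{p(e|y)},\qquad W_3=\frac1{Kp(e|y)}$$

has mean at most one. From $p(e|y)\ge p(x|y)p(e|x,y)$, its symmetric version, and $p(e|x,y)\le1$, we get

$$W\le\frac{W_1}{p(x|y)},\qquad W\le\frac{W_2}{p(y|x)},\qquad W\le KW_1W_3 .$$

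Partition the sample space into events $D_1,D_2,D_3$ on which $\psi$ equals $1/p(x|y)$, $1/p(y|x)$ and $K$, respectively. Jensen's inequality gives $\mathbb E[\mathbf 1_D\log W_i]\le-\Pr(D)\log\Pr(D)$ for any event $D$. Hence

$$\Delta-\mathbb E\log\psi\le\mathbb E[\mathbf 1_{D_1\cup D_3}\log W_1]+\mathbb E[\mathbf 1_{D_2}\log W_2]+\mathbb E[\mathbf 1_{D_3}\log W_3]\le\log2+\frac1e.$$

**Lower bound.** Split each cell $(x,y)$ into $\lceil K/\psi\rceil\le2K/\psi$ equal pieces. Each piece has mass at most $\min\{p(x),p(y)\}/K$.

In each row, sort the pieces by decreasing mass and cut the list into consecutive groups of $K$, the last possibly smaller. Do the same in each column. Regard each piece as an edge between its row group and its column group. By König's theorem, the edges can be properly colored with $K$ colors. Let $\mathcal E$ be the color of a uniformly random piece of the cell $(X,Y)$.

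In row $x$, each color receives one piece from every full group and at most one from an incomplete group. Because the list is sorted, the differences between two colors telescope. Their total masses differ by at most the largest piece, and so by at most $p(x)/K$.

The numbers $r_e=Kp(e|x)$ therefore have average one and range at most one. Their variance is at most $1/4$, and

$$\log K-H(\mathcal E|X=x)=\frac1K\sum_er_e\log r_e\le\log\Big(\frac1K\sum_er_e^2\Big)\le\log\frac54 .$$

The same holds for columns. Now (3) yields

$$\Delta\ge2\log\frac{4K}5-\log K-\mathbb E\log\frac{2K}\psi=\mathbb E\log\psi-\log\frac{25}8.\qquad∎$$

## Appendix C. Proof of Theorem 4

Let $\mathcal L$ be the countable set of linear models with rational coefficients.

**Lemma C.1.** *Suppose $\mathcal L\subseteq\mathcal V$. Let $U$ be a random vector defined jointly with $(X,Y)$, and let $P_U$ be the conditional law of $(X,Y)$. The supremum of $\mathbb I_{\mathcal V}(X\to Y|\mathcal E)$ over finite-valued functions $\mathcal E$ of $U$ is at least $\mathbb E[R_0(P_U)-R_{\mathcal L}(P_U)]$.*

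*Proof.* Enumerate $\mathcal L=\{f_1,f_2,\dots\}$, with $f_1$ constant. Put $g_j=\mathbb E[\ell(f_j(X),Y)\mid U]$, and let $\mathcal E$ be the first minimizer of $g_j$ over $j\le K$.

Concavity gives $\sum_e\pi_eR_0(P_e)\ge\mathbb ER_0(P_U)$. Also $\sum_e\pi_eR_{\mathcal V}(P_e)\le\mathbb E\min_{j\le K}g_j$. Since $g_1$ is integrable, the last quantity decreases to $\mathbb ER_{\mathcal L}(P_U)$ as $K\to\infty$. ∎

**A construction of $U$.** We use two settings:

- (i) regression, with $Z=(X,Y)$ and $T(Z)=Y$;
- (ii) either task, with $Z=X$ and $T$ the Bayes predictor, that is, $\mathbb E[Y|X]$ or $P(\cdot|X)$.

Draw independent copies $Z_1,\dots,Z_n$ of $Z$, and put $\bar T=\frac1n\sum_iT(Z_i)$. Consider the polytope of probability vectors $v$ on $[n]$ with $\sum_iv_iT(Z_i)=\bar T$. It contains the uniform vector. Its vertices have at most two nonzero entries in regression, and at most $c$ in classification.

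Write the uniform vector as a convex combination of vertices. Choosing the weights of least Euclidean norm makes this measurable. Draw a vertex $v$ with these weights, and then an index $J\sim v$. The index $J$ is uniform and independent of the sample, so we may take $Z=Z_J$. In setting (ii), finally draw $Y\sim P(\cdot|X)$.

Put $U=(Z_1,\dots,Z_n,v)$. In setting (ii), $U$ is independent of $Y$ given $X$. In both settings, $\mathbb E[T(Z)|U]=\bar T$. So $\mathbb ER_0(P_U)$ equals $\frac12(\operatorname{Var}Y-\operatorname{Var}\bar T)$ in regression and $\mathbb EH(\bar T)$ in classification. In each case,

$$\mathbb ER_0(P_U)\to R_0(P)\qquad\text{as }n\to\infty.\tag{4}$$

**Part 1.** Use setting (i). Almost surely, $P_U$ is supported on at most two points, and their covariates are distinct. Hence $R_{\mathcal L}(P_U)=0$. Lemma C.1 and (4) give $\sup\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\ge R_0$. The reverse inequality follows from the concavity of $R_0$. Subtracting $\mathbb I_{\mathcal V}$ leaves $R_{\mathcal V}=M_{\mathcal V}+R_*$.

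**Duality for parts 2 and 3.** Rules correspond to finite convex decompositions of $P$. So $\mathcal H_{\mathcal V}^{\mathcal C}+\mathbb I_{\mathcal V}$ is the value at $P$ of the concave envelope of the bounded function $\mathbb I_{\mathcal V}(\cdot)$ on the simplex over $\mathcal Z$. Since $P$ is in the relative interior, the envelope has a supporting affine function there. Thus

$$\mathcal H_{\mathcal V}^{\mathcal C}+\mathbb I_{\mathcal V}=\min\{\mathbb E_Pg:\ \mathbb E_Qg\ge\mathbb I_{\mathcal V}(Q)\text{ for all laws }Q\text{ on }\mathcal Z\}.\tag{5}$$

**Part 2.** On each slice where $\mathbb E_QY$ is fixed, $R_0$ is affine and $R_{\mathcal V}$ is concave. So $\mathbb I_{\mathcal V}(Q)-\mathbb E_Qg$ is convex on the slice. It suffices to check the constraint at the vertices of the slices, which have at most two atoms.

For $Q=t\delta_z+(1-t)\delta_{z'}$, optimizing the additive constant gives $\mathbb I_{\mathcal V}(Q)=\frac12t(1-t)\rho(z,z')^2$. Point masses force $g\ge0$, so write $g=u^2/2$ with $u\ge0$. The constraint becomes

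$$\rho(z,z')^2\le\inf_{0<t<1}\Big[\frac{u(z)^2}{1-t}+\frac{u(z')^2}t\Big]=\big(u(z)+u(z')\big)^2 .$$

**Part 3.** Write $g=-\log u$. The constraint in (5) says that

$$H_Q(Y)+\mathbb E_Q\log\big(u(X,Y)f[X](Y)\big)\le0$$

for all $f\in\mathcal V$ and all $Q$. Maximize first over the laws of $X$ given $Y$, and then over the law of $Y$. The maximum is $\log\sum_y\max_xu(x,y)f[x](y)$, which gives the stated constraint. ∎

## Appendix D. Proof of Theorem 5

In classification, with $\Delta$ as in (3), every rule satisfies

$$\mathbb I_{\mathcal V}(X\to Y|\mathcal E)-\mathbb I_{\mathcal V}\le M_{\mathcal V}+\Delta.\tag{6}$$

Let $\phi(t)=t\log t$. For a bounded function $r(x,y)\ge0$, put

$$D(r)=\mathbb E\phi(r)+\phi(\mathbb Er)-\mathbb E\phi(\mathbb E[r|X])-\mathbb E\phi(\mathbb E[r|Y]).$$

By (3), $\Delta=\sum_eD(q_e)$. Let $\mathbb E_\otimes$ denote expectation under the product of the marginals of $P$.

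**Lemma D.1.** *If $r=u(x)v(y)$ with $u,v$ bounded and nonnegative, then $D(r)\le\mathbb E_\otimes r-\mathbb Er$.*

*Proof.* Let $m=\mathbb Er$, which we may assume is positive. Put $\bar v=\mathbb E[v|X]$ and $\bar u=\mathbb E[u|Y]$. The terms in $\log u$ and $\log v$ cancel, leaving

$$D(r)=\phi(m)-\mathbb E[u\,\phi(\bar v)]-\mathbb E[v\,\phi(\bar u)].$$

Jensen's inequality with weight $u$ gives $\mathbb E[u\,\phi(\bar v)]\ge m\log(m/\mathbb Eu)$, and similarly for the last term. Hence

$$D(r)\le m\log\frac{\mathbb Eu\,\mathbb Ev}m\le\mathbb Eu\,\mathbb Ev-m.\qquad∎$$

**Lemma D.2.** *Suppose a rule has $\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\le\varepsilon$ on all coin-flip laws. Then every $2\times2$ minor of $\sqrt{q_e}$ has absolute value at most $4\sqrt{\varepsilon A_e}$, where $A_e=\sup q_e$.*

*Proof.* Fix two covariate values and two labels, and consider their coin-flip law. Environment $e$ has unnormalized table $\omega=q_e/4$. On two covariate values, linear models approximate every conditional law. So $\mathbb I_{\mathcal V}(P_e)=\mathbb I_{P_e}(X;Y)$.

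Let $\omega'$ be the rank-one table with the same margins as $\omega$. Relative entropy dominates squared Hellinger distance, so

$$\varepsilon\ge\pi_e\mathbb I_{P_e}(X;Y)=\sum\omega\log\frac\omega{\omega'}\ge\sum\big(\sqrt\omega-\sqrt{\omega'}\big)^2 .$$

The entrywise root $\sqrt{\omega'}$ has rank one. So the smaller singular value of the block $\sqrt{q_e}=2\sqrt\omega$ is at most $2\sqrt\varepsilon$. The larger is at most the Frobenius norm, which is at most $2\sqrt{A_e}$. Their product is the absolute value of the minor. ∎

**Part 1.** Coin-flip laws have $\mathbb I_{\mathcal V}=0$, so Lemma D.2 applies to every rule in $\mathscr E$. Fix such a rule and a number $\eta>4\sqrt\varepsilon$. Discard environments with $A_e=0$.

For each $e$, choose $(x_0,y_0)$ with $q_e(x_0,y_0)$ close to $A_e$, and set

$$r_e(x,y)=q_e(x,y_0)\,q_e(x_0,y)/A_e\in[0,1].$$

Lemma D.2 gives $\big|\sqrt{q_e}\sqrt{q_e(x_0,y_0)/A_e}-\sqrt{r_e}\big|\le4\sqrt\varepsilon$ everywhere. We can therefore arrange that $|\sqrt{q_e}-\sqrt{r_e}|\le\eta$ everywhere. By Minkowski's inequality, the square roots of their conditional and unconditional means also differ by at most $\eta$.

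The map $t\mapsto\phi(t^2)$ is 2-Lipschitz on $[0,1]$. Thus $D(q_e)\le D(r_e)+8\eta$. Moreover, $|q_e-r_e|\le2\eta$, so $|\sum_er_e-1|\le2K\eta$ everywhere. Lemma D.1 now gives

$$\Delta\le8K\eta+\mathbb E_\otimes\sum_er_e-\mathbb E\sum_er_e\le12K\eta .$$

Let $\eta\downarrow4\sqrt\varepsilon$ and apply (6).

For the exponent, take labels $\pm1$. Let $\xi(x)=\pm1$ according as the first coordinate of $x$ is nonnegative or negative, and use the rule

$$q_\pm(x,y)=\tfrac12\big(1\pm t(\xi(x)-y)\big)$$

for small $t>0$. Its entries are bounded away from zero and its minors are $O(t^2)$. So its value on coin-flip laws is $O(t^4)$.

Now let $X$ take two values, with $\xi(X)$ and $Y$ uniform and $\mathbb E[\xi(X)Y]=1/2$. Then $M_{\mathcal V}=0$ and equality holds in (6). With $h=\xi(X)-Y$, expanding (3) gives

$$\Delta=\frac{t^2}2\Big(\operatorname{Var}h-\operatorname{Var}\mathbb E[h|X]-\operatorname{Var}\mathbb E[h|Y]\Big)+O(t^4)=\frac{t^2}4+O(t^4).$$

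**Part 2.** If the measure vanishes on coin-flip laws, all minors vanish by Lemma D.2. So every rule has rank one. For a rank-one rule, Lemma D.1 and $\sum_eq_e=1$ give $\Delta\le0$, and (6) gives the third statement. The third statement implies the first, because $M_{\mathcal V}=0$ on coin-flip laws.

**Part 3.** A label-free rule preserves the law of $Y$ given $X$. Hence

$$\sum_e\pi_eR_{\mathcal V}(P_e)\ge\sum_e\pi_eR_*(P_e)=R_* .$$

Together with the concavity of $R_0$, this gives the bound $M_{\mathcal V}$, in either task.

Now take a rule whose value is bounded on homogeneous linear laws. Suppose that the set $N$ of environments for which $q_e$ depends on $y$ is nonempty. The function $\sum_{e\in N}q_e=1-\sum_{e\notin N}q_e$ does not depend on $y$, and it is positive at some $x_0$. So there are $e\in N$ and $y_n\to\infty$ with $q_e(x_0,y_n)\to\alpha>0$.

Fix $x_1\ne x_0$ and $t\in\mathbb R$. Pass to a subsequence along which $q_e(x_1,y_n+t)\to\alpha'$. For any $y$, take independent fair bits $\xi,\zeta$ and set

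$$X=x_\xi,\qquad Y=y+t\xi+(y_n-y)\zeta .$$

This is a homogeneous linear law with $\mathbb I_{\mathcal V}=t^2/8$. Put $\omega_{ij}=\Pr(\xi=i,\zeta=j,\mathcal E=e)$. Within environment $e$,

$$\pi_e^2\operatorname{Cov}_e(\xi,Y)=(y_n-y)(\omega_{00}\omega_{11}-\omega_{01}\omega_{10})+t\pi_e^2\operatorname{Var}_e\xi .$$

Regress $Y$ on $\xi$ in that environment. Since $\operatorname{Var}_e\xi\le1/4$ and the other environments contribute nonnegatively,

$$\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\ge2\pi_e\operatorname{Cov}_e(\xi,Y)^2\ge2\big(\pi_e^2\operatorname{Cov}_e(\xi,Y)\big)^2 .$$

The left side is bounded in $n$, so the determinant of $\omega$ tends to zero. Therefore

$$q_e(x_1,y+t)=\kappa\,q_e(x_0,y)\quad\text{for all }y,\qquad\text{where }\kappa=\alpha'/\alpha .$$

Taking suprema over $y$ shows that $\kappa$ does not depend on $t$. Hence $q_e(x_1,\cdot)$ is constant for every $x_1\ne x_0$. The environment is not confined to $x_0$, so $\kappa>0$ for some $x_1$. Then $q_e(x_0,\cdot)$ is constant too, which contradicts $e\in N$.

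**Part 4.** Use setting (ii) of Appendix C, in which every function of $U$ is generated by a label-free rule. Given $U$, the covariate takes at most two values, or at most $c$. Under the stated hypotheses these values are almost surely affinely independent. So $R_{\mathcal L}(P_U)=R_*(P_U)$, which has mean $R_*$.

Lemma C.1 and (4) give $\sup\mathbb I_{\mathcal V}(X\to Y|\mathcal E)\ge R_0-R_*$. Thus $\mathcal H_{\mathcal V}^{\mathscr E}\ge M_{\mathcal V}$, and the reverse bound was shown in part 3.

Finally, environments confined to one covariate value can be avoided. For all but countably many points $x$ we have $\Pr(X=x)=0$. Making the rule uniform at two such points changes no value. ∎

## Appendix E. Proof of Theorem 6

**Parts 1 and 2.** By Lemma A.2, the matrix $p/s$ is feasible in step 1 and has $\mathbb E\log(B/p)=\Phi$. The objective is concave, and its partial derivatives are at most one on the feasible polytope. The ellipsoid method therefore finds a feasible $\delta$-optimal matrix in polynomial time.

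For $n$ distinct covariate values, some $w=(1,t,\dots,t^{d-1})$ with integer $0\le t\le dn^2$ separates them. The Carathéodory decomposition into matchings also takes polynomial time (Grötschel et al., 1988). Lemma A.4 gives the guarantee. The construction in Appendix B needs only sorting and bipartite edge coloring.

**Part 3.** We use the following result (Spielman and Zhang, 2022, Lemma 3.2, building on Guruswami, 2004). An instance consists of $m$ four-element sets of $\pm1$ variables, with each variable in at most three sets. A set is satisfied if its variables sum to zero. For some $\gamma>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\gamma m$ sets.

Take the variable–set incidence graph with unit weights, together with a mirror copy whose two sides are exchanged. Join each variable to its mirror by an edge whose weight is the degree of that variable. The result is bipartite and has total weight $12m$. Let $(X,Y)$ be the endpoints of an edge drawn in proportion to its weight.

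Given a satisfying assignment, color the unit edges at each variable and its mirror by the value of that variable. Give the joining edge the opposite color. Every vertex then has equal weight in both colors, and (3) gives $\Delta=\log2$.

Conversely, suppose that $\mathcal E\in\{\pm1\}$ has $\Delta\ge\log2-\delta$. By (3), $\Delta\le H(\mathcal E|X)-H(\mathcal E|X,Y)$, and likewise with $Y$. So

$$H(\mathcal E|X,Y)\le\delta,\qquad H(\mathcal E|X),\ H(\mathcal E|Y)\ge\log2-\delta .$$

Let $h=\mathbb E[\mathcal E|X,Y]$, and color each edge by a sign $\sigma$ with $\sigma h=|h|$. A $\pm1$ variable with mean $t$ has entropy between $(1-|t|)\log2$ and $\log2-t^2/2$. It follows that $\mathbb E|h-\sigma|\le2\delta$ and

$$\mathbb E\big|\mathbb E[\sigma|X]\big|,\ \ \mathbb E\big|\mathbb E[\sigma|Y]\big|\ \le\ \delta':=\sqrt{2\delta}+2\delta .$$

The signed weight at each vertex is an integer, so at most $24m\delta'$ vertices are unbalanced. At a balanced variable, all unit edges have the same color, which we assign to that variable. A set is satisfied whenever it and its four variables are balanced. So at most $72m\delta'$ sets are violated.

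This is less than $\gamma m$ for a small absolute constant $\delta$. Taking $\delta_0=\delta/3$ completes the proof. ∎
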